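\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\fN}{f_{\mathcal N}}
\newcommand{\fk}{f_{\mathcal N_k}}

\begin{document}
\title{A Short Convergence Proof for Subsampled Nonmonotone Spectral Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bellavia, Krklec Jerinki\'c and Malaspina proved that subsampled spectral gradient methods with a nonmonotone line search drive the full gradient to zero when the sampling errors decay. We derive their theorem, at full strength, from two one-line inequalities for the product of the norms of the sampled gradient and the step. The argument adapts a classical one for exact functions and needs no lower bound on the steplength. It extends to uniformly continuous gradients, for which such a bound can fail. The same two inequalities give the complexity and R-linear convergence results for these methods.
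\end{abstract}

\section{Introduction}
The purpose of this note is to simplify the convergence theory of a family of gradient methods for the finite sum problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\fN(x),\qquad \fN(x)=\frac1N\sum_{j=1}^N f_j(x),
\end{equation}
where $\mathcal N=\{1,\dots,N\}$ and each $f_j:\R^n\to\R$ is of class $C^1$. In learning applications $N$ is the size of a data set, and it is natural to work with only part of the sum at each iteration.

Bellavia, Krklec Jerinki\'c and Malaspina \cite{BKM} combine such subsampling with the spectral coefficient of Barzilai and Borwein \cite{BB}, the nonmonotone decrease condition of Li and Fukushima \cite{LF}, and the curvature condition of Wolfe \cite{Wolfe}. Their main result \cite[Theorem 3.1]{BKM} states that $\nabla\fN(x_k)\to0$, without convexity, if the errors in the function values are summable and the errors in the squared gradient norms tend to zero.

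Their proof follows the usual proof of Zoutendijk's theorem \cite[Theorem 3.2]{NW}. The curvature condition is solved for the steplength, the resulting lower bound is substituted in the decrease condition, and the squared norms of the sampled gradients are shown to be summable. Steplength bounds also underlie the analysis of subsampled Newton methods in \cite{BKK} and the complexity theory \cite{GS17,GS21} of the nonmonotone framework of \cite{SS}.

We omit the steplength bound and the substitution. Let $g_k$ be the sampled gradient and $s_k$ the step. The decrease condition shows that $\|g_k\|\|s_k\|\to0$, and the curvature condition shows that $\|g_k\|^2$ is at most a constant times this product. Hence $g_k\to0$, and the assumption on the gradient errors gives the theorem.

This way of using the two conditions is classical for monotone methods with exact functions. It goes back to Wolfe \cite{Wolfe}; see also \cite[Section 2.5]{Fletcher} and \cite[Chapter 3]{BGLS}. Mannel \cite[Theorems 4.10 and 4.11]{Mannel} treats uniformly continuous and merely continuous gradients in that setting, spectral methods included. The device of absorbing the function errors in the nonmonotone term is taken from \cite{BKK,BKM}. Our contribution is the observation that these ideas together give a shorter proof of the subsampled theorem, and one that tolerates weaker smoothness. We know of no shorter proof of that theorem. The gain is modest, since the original proof is already elementary, and we claim neither a new mechanism nor an improvement on the classical argument for exact functions.

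Section 2 recalls the method. Section 3 contains the proof, followed by the other convergence results of \cite{BKM}. Section 4 uses examples to examine which ingredients are needed.

\section{The Method}
For a nonempty sample $\mathcal N_k\subseteq\mathcal N$ let
\[
\fk(x)=\frac1{|\mathcal N_k|}\sum_{j\in\mathcal N_k}f_j(x).
\]
Norms are Euclidean. We fix $x_0\in\R^n$, constants $0<c_1\le c_2<1$ and numbers $\zeta_k\ge0$.

\begin{alg}[$k$-th iteration]\label{alg}\
\begin{enumerate}
\item Choose a sample $\mathcal N_k$ and a coefficient $\sigma_{k-1}>0$.
\item Put $g_k=\nabla\fk(x_k)$ and $d_k=-\sigma_{k-1}^{-1}g_k$.
\item Find a steplength $\alpha_k>0$ with
\begin{align}
\fk(x_k+\alpha_kd_k)&\le\fk(x_k)+c_1\alpha_kg_k^td_k+\zeta_k,\label{armijo}\\
\nabla\fk(x_k+\alpha_kd_k)^td_k&\ge c_2\,g_k^td_k.\label{wolfe}
\end{align}
\item Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.
\end{enumerate}
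\end{alg}

In \cite[Algorithm 2.2]{BKM} the samples are random, of nondecreasing size, and either nested or overlapping. The coefficient is a sampled Barzilai--Borwein quotient, safeguarded to lie in an interval $[\sigma_m,\sigma_M]\subset(0,\infty)$. All four variants studied there are thus instances of Algorithm \ref{alg}. As in \cite{BKM}, the results concern a sequence that the algorithm has generated, and they hold for every realization of the samples that meets the hypotheses.

Since $d_k$ and $s_k$ are positive multiples of $-g_k$, conditions \eqref{armijo} and \eqref{wolfe} read
\begin{align}
c_1\|g_k\|\|s_k\|&\le\fk(x_k)-\fk(x_{k+1})+\zeta_k,\label{A}\\
(1-c_2)\|g_k\|^2&\le g_k^t\big(\nabla\fk(x_k)-\nabla\fk(x_{k+1})\big).\label{W}
\end{align}

\section{Global Convergence}
The sampling errors are measured as in \cite{BKM}:
\begin{align*}
\nu_k&=\max_{x\in\{x_k,x_{k+1}\}}\big|\fk(x)-\fN(x)\big|,\\
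\eta_k&=\max_{x\in\{x_k,x_{k+1}\}}\big|\,\|\nabla\fk(x)\|^2-\|\nabla\fN(x)\|^2\big|.
\end{align*}
We begin with the main theorem, which is \cite[Theorem 3.1]{BKM}.

\begin{thm}\label{main}
Suppose that $\fN$ is bounded below and that every $\nabla f_j$ is $L$-Lipschitz. If Algorithm \ref{alg} generates $\{x_k\}$ with $\bar\zeta=\sum_k\zeta_k<\infty$, $\bar\nu=\sum_k\nu_k<\infty$ and $\eta_k\to0$, then
\[
\lim_{k\to\infty}\|\nabla\fN(x_k)\|=0.
\]
\end{thm}
\begin{proof}
By \eqref{A} and the definition of $\nu_k$,
\begin{equation}\label{one}
c_1\|g_k\|\|s_k\|\le\fN(x_k)-\fN(x_{k+1})+\zeta_k+2\nu_k.
\end{equation}
By telescoping, the partial sums of the right-hand side are at most $\fN(x_0)-\inf\fN+\bar\zeta+2\bar\nu$, so $\|g_k\|\|s_k\|\to0$. The average $\nabla\fk$ is $L$-Lipschitz, so \eqref{W} and the Cauchy--Schwarz inequality give
\begin{equation}\label{two}
(1-c_2)\|g_k\|^2\le L\|g_k\|\|s_k\|.
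\end{equation}
Hence $g_k\to0$, and $\|\nabla\fN(x_k)\|^2\le\|g_k\|^2+\eta_k\to0$.
\end{proof}

The proof never divides by $\|g_k\|$, so it covers iterations at which the sampled gradient vanishes. Moreover, its first half makes no use of $L$. This gives the following extension.

\begin{cor}\label{unif}
Keep the hypotheses of Theorem \ref{main} except for the Lipschitz condition. Then every limit point of $\{x_k\}$ is stationary for \eqref{problem}. If every $\nabla f_j$ is uniformly continuous, then $\nabla\fN(x_k)\to0$.
\end{cor}
\begin{proof}
Suppose that $\|\nabla\fN(x_k)\|\ge2\varepsilon>0$ for all $k$ in an infinite set $K$. Since $\eta_k\to0$, we have $\|g_k\|\ge\varepsilon$ for large $k\in K$. As before $\|g_k\|\|s_k\|\to0$, so $s_k\to0$ along $K$. But \eqref{W} gives, for large $k\in K$,
\[
(1-c_2)\varepsilon\le\max_{j\in\mathcal N}\|\nabla f_j(x_k)-\nabla f_j(x_k+s_k)\|.
\]
This is impossible if the gradients are uniformly continuous. By continuity, it is also impossible if $x_k$ converges along $K$.
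\end{proof}

For the rest of this section every $\nabla f_j$ is $L$-Lipschitz with $L>0$, the sequence $\{x_k\}$ is generated by Algorithm \ref{alg}, and $C=c_1(1-c_2)/L$. Inequalities \eqref{one} and \eqref{two} need no assumption on the size of the errors. Together they give the decrease estimate of \cite{BKM},
\begin{equation}\label{dec}
C\|g_k\|^2\le\fN(x_k)-\fN(x_{k+1})+\zeta_k+2\nu_k.
\end{equation}
The complexity bound of \cite[Theorem 3.2]{BKM} follows with the same constant.

\begin{thm}\label{complexity}
Suppose that $D=\fN(x_0)-\inf\fN+\bar\zeta+2\bar\nu$ is finite, and let $\varepsilon>0$. Then $\|g_k\|\le\varepsilon$ for some $k\le\lceil DC^{-1}\varepsilon^{-2}\rceil$.
\end{thm}
\begin{proof}
Summing \eqref{dec} gives $C\sum_k\|g_k\|^2\le D$. Thus at most $DC^{-1}\varepsilon^{-2}$ indices have $\|g_k\|>\varepsilon$.
\end{proof}

We turn to strongly convex objectives. The next statement contains \cite[Theorems 3.3 and 3.4]{BKM}. As there, we use Polyak's gradient inequality \cite{Polyak}. A direct induction replaces the lemma on convolutions of R-linear sequences quoted in \cite{BKM}.

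\begin{thm}\label{linear}
Suppose that $\fN$ is strongly convex with constant $c>0$, and let $x_*$ be its minimizer. Put
\[
\Delta_k=\fN(x_k)-\fN(x_*),\qquad \omega_k=\zeta_k+2\nu_k+C\eta_k,\qquad\rho=1-2cC.
\]
\begin{enumerate}
\item[(i)] We have $\rho\in(0,1)$ and $\Delta_{k+1}\le\rho^{k+1}\Delta_0+\sum_{j=0}^k\rho^j\omega_{k-j}$ for all $k$.
\item[(ii)] If $\zeta_k$, $\nu_k$ and $\eta_k$ tend to zero R-linearly, there are $\hat\rho\in(0,1)$ and $Q\ge1$ with $\Delta_k\le(\Delta_0+Q)\hat\rho^{\,k}$ for all $k$.
\item[(iii)] In that case, for $\varepsilon\in(0,e^{-1})$, we have $\Delta_k<\varepsilon$ whenever
\[
k\ge\frac{\log(\Delta_0+Q)+1}{|\log\hat\rho|}\log(\varepsilon^{-1})+1.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Since $c\le L$ and $c_1(1-c_2)\le c_2(1-c_2)\le\frac14$, we have $\rho\in[\frac12,1)$. Strong convexity and completion of the square give
\[
\Delta_k\le\nabla\fN(x_k)^t(x_k-x_*)-\frac c2\|x_k-x_*\|^2
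\le\frac{\|\nabla\fN(x_k)\|^2}{2c}\le\frac{\|g_k\|^2+\eta_k}{2c}.
\]
With \eqref{dec} this yields $\Delta_{k+1}\le\rho\Delta_k+\omega_k$, and (i) follows by induction.

For (ii), choose $M>0$ and $\hat\rho\in(\rho,1)$ with $\omega_k\le M\hat\rho^{\,k}$ for all $k$. Put $Q=\max\{1,M/(\hat\rho-\rho)\}$ and $B=\Delta_0+Q$. Then $\Delta_0\le B$, and $\Delta_k\le B\hat\rho^{\,k}$ implies
\[
\Delta_{k+1}\le(\rho B+M)\hat\rho^{\,k}\le B\hat\rho^{\,k+1}.
\]

In (iii) we have $\log B\ge0$ and $\log(\varepsilon^{-1})>1$. The condition on $k$ therefore gives $k|\log\hat\rho|>\log B+\log(\varepsilon^{-1})$, that is, $B\hat\rho^{\,k}<\varepsilon$.
\end{proof}

\section{Examples}
The examples in this section are not needed for the proofs. We take $c_1=\frac14$ and $c_2=\frac12$ and, unless stated otherwise, $N=1$ and $\zeta_k=0$. Every positive multiple of $-g_k$ equals $\alpha_kd_k$ for some $\alpha_k>0$. A sequence with such steps is therefore a run of the method, for any rule for $\sigma_{k-1}$, as soon as \eqref{A} and \eqref{W} hold.

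\subsection{Vanishing Steplengths}
Let $\fN(x)=\frac23|x|^{3/2}$ on $\R$, whose derivative is uniformly continuous, and let $x_k=4^{-k}$. Then $g_k=2^{-k}$ and $s_k=-\frac34\,4^{-k}$. Condition \eqref{W} holds with equality, and \eqref{A} reads $\frac3{16}8^{-k}\le\frac7{12}8^{-k}$. Thus Corollary \ref{unif} applies. Yet, for safeguarded coefficients,
\[
\alpha_k\le\sigma_M2^{-k}\to0,\qquad
\frac{\fN(x_k)-\fN(x_{k+1})}{g_k^2}=\frac7{12}\,2^{-k}\to0.
\]
Both intermediate results of the proof in \cite{BKM} fail here: the steplength is not bounded away from zero, and the decrease is not bounded below by a positive multiple of $\|g_k\|^2$.

\subsection{Role of the Hypotheses}
The proof of Theorem \ref{main} uses each hypothesis once. None of the following can be deleted: in each case the others hold, but $\nabla\fN(x_k)\not\to0$.
\begin{enumerate}
\item \emph{The curvature condition.} Take $\fN(x)=x^2/2$ and $x_k=1+2^{-k}$.
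\item \emph{Summability of $\zeta_k$.} Take $\fN(x)=x^2/2$, $x_k=(-1)^k$ and $\zeta_k=\frac12$.
\item \emph{Boundedness from below.} Take $\fN(u,v)=u^2/2-v$ and $x_k=((-1)^k,2k)$. Then $\|g_k\|^2=2$, $s_k=-2g_k$ and $g_k^tg_{k+1}=0$, and each step lowers the function by $2$.
\item \emph{Summability of $\nu_k$.} Take $N=2$, $\mathcal N_k=\{1\}$, $f_1(u,v)=u^2/2-v$ and the iterates of the previous item. Choose $f_2$ so that $\fN(u,v)=u^2/2+\pi^{-1}\sin(\pi v)$. Then $\|\nabla\fN(x_k)\|^2=2$ and $\eta_k=0$.
\item \emph{The condition $\eta_k\to0$.} Take $N=2$, $\mathcal N_k=\{1\}$, $f_1(x)=x^2/2$, $f_2(x)=x^2/2+2x$ and $x_k=2^{-k}$. Then $\nu_k=2^{-k}$ and $\fN'(x_k)\to1$.
\item \emph{The Lipschitz condition.} Prescribe $x_{2m}=m$, $g_{2m}=1$, $x_{2m+1}=m-2^{-m-1}$ and $g_{2m+1}=-2^{-m}$. Then $g_ks_k<0$, and $v_k=\sum_{i\ge k}|g_is_i|$ is finite. The points $x_k$ are distinct and do not accumulate. Choose smooth cutoffs $\chi_k:\R\to[0,1]$, equal to $1$ near $x_k$, with pairwise disjoint supports contained in $[x_k-1,x_k+1]$. The function
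\[
\fN(x)=\sum_k\big(v_k+g_k(x-x_k)\big)\chi_k(x)
\]
is smooth and bounded, with value $v_k$ and derivative $g_k$ at $x_k$. Condition \eqref{A} holds by the choice of $v_k$, and \eqref{W} holds because the signs of $g_k$ alternate.
\end{enumerate}

\section{Conclusions}
Global convergence of subsampled nonmonotone spectral gradient methods follows from an upper and a lower estimate of the single quantity $\|g_k\|\|s_k\|$. The steplength and the spectral coefficient matter only through their signs. The Lipschitz condition enters only the lower estimate, and uniform continuity can take its place.

The curvature condition remains a hypothesis, as it is in the theory of \cite{BKM}. The experiments there use backtracking without testing that condition, and the statements above do not cover such an implementation.

\end{document}
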